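# Input tightening, tube radius and critical preview in tube-MPC of nonholonomic robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the tube radius of a differential-drive robot depends on the tightening of its input constraint. The robot has wheel speed limit $a$ and half wheelbase $\rho$, and it slips at speed at most $\eta$. The nominal input is any measurable signal using at most a fraction $\lambda$ of the wheel speed. A sampled feedback gives an explicit tube for every $\lambda<1-\eta/a$. For $\lambda\ge3/4$ and small $\eta/(a(1-\lambda))$, we prove upper and lower bounds that match up to constants independent of $\lambda$ and $\eta$. They depend on how far ahead the feedback sees the nominal input, and the critical preview time is $H^*=8\rho\eta/(a^2(1-\lambda))$. If the preview exceeds $H^*$ by a fixed factor, the smallest radius has order $\rho\eta/(a\sqrt{1-\lambda})$, even when the whole future is known. If it falls short by a fixed factor and $\eta\le a(1-\lambda)^2$, the order is $\rho\eta/(a(1-\lambda))$, as with no preview.

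*Keywords:* Robust control; Tube-MPC; Nonholonomic systems; Preview; Performance limits.

## 1. Introduction

Tube-based model predictive control (tube-MPC) plans a trajectory for a disturbance-free model and uses feedback to keep the real system near it. Robustness then has two costs: part of the input range is withheld from the planner, and the plan is followed only up to the radius of the tube. For stabilizable linear systems, both costs are at most proportional to the disturbance bound [2].

For a differential-drive robot, Sun, Dai, Liu, Xia and Johansson [1] keep a point ahead of the axle, called the head, in an arbitrarily thin tube. Their planner may use the fraction
$$\lambda_{tube}=\tfrac{\sqrt2}{2}-\tfrac{\sqrt2\,\eta}{a}$$
of the wheel speed. About 29% is thus withheld even as $\eta\to0$, because the heading is uncontrolled and the input diamond is replaced by its inscribed disc. Heading-independent discs remain in use [3,4]. In [5] the scaling factor is adapted to the heading error, and in [6] the disturbance acts only along the heading.

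Other methods address parts of this trade-off. FaSTrack [7] computes tracking error bounds numerically, from a game against a planner whose future input is unknown. Transverse functions [8] give arbitrarily small errors when the inputs are unconstrained. To our knowledge, the dependence of the best radius on the tightening has not been determined.

The nominal loop of [1] uses no measurements after initialization and, as noted there, can be computed in advance. The feedback of [1] nevertheless reads only the current nominal input. We therefore ask: *how wide must the tube be if the withheld speed is returned to the planner, and does it help to see the plan in advance?*

Put $k=\eta/(a(1-\lambda))$. We prove the following.

1. Without preview, the smallest tube for the whole pose has radius between $2\rho k$ and $4\rho(\arcsin k+k/\sqrt{1-k^2})$ whenever $k<1$. No tube exists if $k>1$.
2. With preview $hk\rho/a$, where $8<h\le\infty$, the smallest radius has order $\rho k\sqrt{1-\lambda}$.
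3. With $h<8$ and $k\le1-\lambda$, it has order $\rho k$.

Statements 2 and 3 assume $\lambda\ge3/4$ and $k\le k_0(h)$, and they hold for both the head and the pose. Their constants depend only on $h$, so the ratio of the two radii is unbounded as $\lambda\to1$. The lower bounds apply to every deterministic controller with the stated preview.

Several ingredients are known. The zigzag extremals, and their loss of optimality after one period, are due to Balkcom and Mason [9]. Their small-scale limits are the isoperimetric squares of Busemann [10], which cease to be optimal after five arcs [11]. Lemma 3 is a version of this last fact that is stable under weak convergence, proved by the usual open mapping methods [12]. Algorithm 1 is a form of extremal aiming [13].

Section 2 formulates the problem. Sections 3 and 4 develop feedback schemes without and with preview. Section 5 establishes the critical preview time and compares the schemes, and Section 6 concludes.

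*Notation:* $\|\cdot\|$ is the Euclidean norm, $\tau(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=(-\sin\theta,\cos\theta)$. A tilde marks nominal variables, and $\rightharpoonup$ denotes weak-* convergence in $L^\infty$. Signals are measurable, and differential relations hold almost everywhere.

## 2. Problem formulation and preliminaries

### 2.1 Kinematics of the robot

We measure length in units of $\rho$ and time in units of $\rho/a$. The model of [1] becomes
$$\dot p=v\,\tau(\theta)+d,\qquad\dot\theta=\omega,\qquad u=(v,\omega)\in\mathbb U=\{|v|+|\omega|\le1\},\tag{1}$$
with $\|d\|\le\mu:=\eta/a$. The pose is $\xi=(p,\theta)\in\mathbb R^2\times\mathbb R$, and the head is $P=p+\tau(\theta)$. For $w\in\mathbb R^2$ we write $\xi+w=(p+w,\theta)$. For a given input, the only effect of the disturbance is a translation by $\int d$.

The nominal robot starts from the same pose and obeys (1) with $d=0$ and $\tilde u\in\lambda\mathbb U$, where $0\le\lambda<1$. Throughout,
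$$\sigma=1-\lambda,\qquad k=\mu/\sigma>0,\qquad e=\theta-\tilde\theta.$$

### 2.2 Control objective

The *head error* is $\|P-\tilde P\|$. The *pose error* is $\|p-\tilde p\|+|e|$, which is at least the head error.

**Definition 1.** A *controller with preview* $H\in[0,\infty]$ is a map $(\tilde u,d)\mapsto u$, with $u(t)\in\mathbb U$, such that $u|_{[0,t]}$ depends only on $\tilde u|_{[0,t+H]}$ and $d|_{[0,t]}$. The radius $R_H$ is the infimum of those $r$ for which some such controller keeps the head error at most $r$, for all times and all admissible $(\tilde u,d)$. The radius $\bar R_H$ is defined likewise with the pose error.

Clearly $R_H\le\bar R_H$, and both are nonincreasing in $H$ and nondecreasing in $\lambda$. As in [1, Lemma 3], the guarantee covers every nominal input in the tightened set, so it can be combined with any nominal MPC. That lemma gives $R_0=0$ for $\lambda\le\lambda_{tube}$.

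### 2.3 Preliminaries

Write $p=(X,Y)$, and let $0<\kappa<1$ and $\alpha=\arcsin\kappa$. The *$\kappa$-zigzag* is the undisturbed motion in which $(X,\theta)$ runs around the rectangle $[-\kappa,\kappa]\times[-\alpha,\alpha]$. Its inputs are $(1,0)$, $(0,-1)$, $(-1,0)$, $(0,1)$ on the sides $\theta=\alpha$, $X=\kappa$, $\theta=-\alpha$, $X=-\kappa$, respectively. Its period is
$$T(\kappa)=4\arcsin\kappa+\frac{4\kappa}{\sqrt{1-\kappa^2}}=8\kappa+O(\kappa^3),$$
and it satisfies
$$v\sin\theta-\omega X=\max\{|\sin\theta|,|X|\}=\kappa.\tag{2}$$
Conversely, (2) fixes the input on each side and forbids resting at a corner. Every undisturbed motion satisfying (2) is therefore part of a $\kappa$-zigzag, up to the symmetries generated by $(\theta,v)\mapsto(\theta+\pi,-v)$.

The next lemma shows that a thin head tube constrains the heading when $\lambda\ge3/4$. It uses the familiar instability of a bicycle pushed backwards.

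**Lemma 1.** There is an absolute constant $r_0>0$ with the following property. Let $\lambda\ge3/4$, $\mu\le r_0$ and $0<r\le r_0$, and let a controller with preview $H$ keep the head error at most $r$. Put $\chi=e-(P-\tilde P)\cdot\nu(\theta)$, so that $|\chi-e|\le r$. Then:

(i) On any interval of length at most 1, $\max|\chi|\le3\big(\min|\chi|+2r+\int\|d\|\big)$.

(ii) If $\tilde u$ is a fixed vertex of $\lambda\mathbb U$ on a closed interval of length at least $100r$, then $|\chi|\ne\pi/4$ there.

(iii) If $|\chi(t_0)|<\pi/4$, and $\tilde u=(-\lambda,0)$ and $d=0$ after $t_0$, then $|\chi(t_0)|\le4r$.

(iv) If $H\le1$, the pose error never exceeds $41r$.

**Proof.** Since $\dot P=v\tau(\theta)+\omega\nu(\theta)+d$,
$$\dot\chi=-\tilde v\sin e-\tilde\omega(1-\cos e)-d\cdot\nu(\theta)+\omega(P-\tilde P)\cdot\tau(\theta).$$
Hence
$$|\dot\chi+\tilde v\sin\chi+\tilde\omega(1-\cos\chi)|\le2r+\|d\|.\tag{3}$$
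In particular $|\dot\chi|\le|\chi|+2r+\|d\|$, and Grönwall's inequality gives (i).

For (ii), suppose that $|\chi|=\pi/4$ at some instant, and let $n$ be the unit direction of the nominal head velocity at that instant. On a subinterval of length $100r$ containing it, $|e|=\pi/4+O(r)$ and $\tilde\theta$ varies by $O(r)$. There, for $r_0$ small,
$$n\cdot(\dot{\tilde P}-\dot P)\ge\tfrac34-\tfrac{\sqrt2}{2}-\mu-O(r)\ge0.04.$$
So $P-\tilde P$ changes by at least $4r$, which is impossible.

For (iii), inequality (3) gives $\frac{d}{dt}|\chi|\ge r/2$ while $4r\le|\chi|\le\pi/4$. If $|\chi(t_0)|>4r$, then $|\chi|$ reaches $\pi/4$, contrary to (ii).

For (iv), suppose that $|\chi(t_1)|=19r$. Replace $d$ by $0$ after $t_1$, and $\tilde u$ by $(-\lambda,0)$ after $t_1+H$. The motion up to $t_1$ is unchanged. By (i), $|\chi(t_1+H)|\le63r<\pi/4$, so (iii) gives $|\chi(t_1+H)|\le4r$. Then (i) gives $|\chi(t_1)|\le18r$, a contradiction. Since $\chi(0)=0$, we conclude that $|e|\le20r$ and $\|p-\tilde p\|\le21r$ at all times. ∎

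## 3. Tube feedback without preview

Let $W(\xi,\xi')$ be the minimum time in which the undisturbed robot can move from $\xi$ to $\xi'$. The minimum is attained, and $W$ is a continuous metric that dominates the pose error. Fix a sampling period $\delta>0$.

**Algorithm 1.**

1. At time $t_j=j\delta$, measure $\xi(t_j)$.
2. Compute a time-optimal undisturbed motion from $\xi(t_j)$ to $\tilde\xi(t_j)$, and extend its input by zero after arrival.
3. Apply this input on $[t_j,t_{j+1}]$ and repeat.

The function $W$ is not Lipschitz under lateral translations near the diagonal. The following lemma gives a distance beyond which it is.

**Lemma 2.** For $0<k<1$ and $w\in\mathbb R^2$,
$$W(\xi+w,\xi')\le\max\{W(\xi,\xi'),T(k)\}+\|w\|/k.$$

**Proof.** Put $f(w)=W(\xi+w,\xi')$. By continuity along the segment $[0,w]$, it suffices to show that $f$ is locally $1/k$-Lipschitz on the open set $\{f>T(k)\}$. A continuous function on an open ball is $1/k$-Lipschitz if all its proximal subgradients have norm at most $1/k$ [14, Ch. 1, Thm. 7.3]. Suppose then that $f(w_0)>T(k)$ and that, near $w_0$,
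$$f(w)\ge f(w_0)+\zeta\cdot(w-w_0)-C\|w-w_0\|^2,\qquad\kappa:=1/\|\zeta\|<k.$$

Every time-optimal path from $\xi+w_0$ to $\xi'$ locally minimizes $t_f-\zeta\cdot w+C\|w-w_0\|^2$, with the duration $t_f$ and the initial translation $w$ free. Apply the maximum principle. The cost multiplier is nonzero, since otherwise transversality and the vanishing of the Hamiltonian would force the whole costate to vanish. The position costate is thus $-\zeta$, and the maximized Hamiltonian is 1.

Divide the costate by $\|\zeta\|$ and point the $Y$-axis along $-\zeta$. The heading costate has derivative $-\dot X$, so it equals $-X$ for a suitable origin. This gives (2). Hence *every* optimal path is part of a $\kappa$-zigzag, with duration $t_f>T(\kappa)$.

We exclude this as in [9]. Suppose first that some $t\in(0,t_f-T(\kappa))$ lies inside a turn. Run the signal $(\theta,v)$ backwards in time on $[t,t+T(\kappa)]$. The duration and the final pose are unchanged, but the new path reverses its rotation at $t$, which no zigzag does.

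Otherwise the path begins and ends with straight pieces of the same heading and direction, whose total length exceeds that of a full straight side. Moving the first piece next to the last gives an optimal path with a straight piece too long for a $\kappa$-zigzag. Both cases are contradictory. ∎

**Theorem 1.** Let $0\le\lambda<1$.

(i) If $k<1$, Algorithm 1 keeps the pose error at most $T(k)+\delta$, and
$$2k\le\bar R_0\le T(k).$$

(ii) If $k>1$, then $R_\infty=\infty$.

**Proof.** (i) Assume that $W(\xi(t_j),\tilde\xi(t_j))\le T(k)+\delta$, as is true for $j=0$, and let $0\le s\le\delta$. Without disturbance, the triangle inequality bounds $W$ at time $t_j+s$ by
$$T(k)+\delta-s+\lambda s=T(k)+\delta-\sigma s,$$
which is at least $T(k)$. By Lemma 2, the disturbance raises this bound by at most $\mu s/k=\sigma s$. Induction proves the first assertion, and $\delta\to0$ gives $\bar R_0\le T(k)$.

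Now let a controller without preview keep the pose error at most $r$. Put $\bar\theta=(\theta+\tilde\theta)/2$, $x=(p-\tilde p)\cdot\tau(\bar\theta)$ and $y=(p-\tilde p)\cdot\nu(\bar\theta)$. Then
$$\dot y=g\cdot(u+\tilde u)+d\cdot\nu(\bar\theta),\qquad g=\big(\sin(e/2),\,-x/2\big).$$
Here $\|g\|_\infty\le r/2$, and $g$ is Lipschitz in time with a constant depending only on $r$.

For $\varepsilon>0$, let $\tilde u$ and $d$ vanish on $[0,\varepsilon]$, and define recursively
$$\tilde u(t)=-\lambda u(t-\varepsilon),\qquad d(t)=\mu\,\nu(\bar\theta(t-\varepsilon)).$$
Shifting time in $\int g\cdot\tilde u$ gives $y(t)\ge(\mu-\sigma r/2-O(\varepsilon))\,t-O(1)$. Since $y$ is bounded and $\varepsilon$ is arbitrary, $r\ge2k$.

(ii) Let the nominal robot drive straight at speed $\lambda$, with $d$ of size $\mu$ opposing it. The real robot advances at speed at most $1-\mu<\lambda$. ∎

## 4. Tube feedback with preview

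Let $H=hk$ with $8<h<\infty$. The second scheme cancels the accumulated slip by slightly deforming the part of the plan that it can see.

**Problem 1.** Given a time window, a translation $w$ and a tolerance $r$, find an input with values in $\mathbb U$ under which the undisturbed robot

- starts at the nominal pose,
- has pose error at most $r$ throughout the window, and
- ends at the nominal pose translated by $w$.

A solution on an initial part of a window extends to the whole window by copying $\tilde u$. The constant $C_0$ below is supplied by Lemma 4.

**Algorithm 2.**

1. At the start $t_i$ of a cycle, $\xi(t_i)=\tilde\xi(t_i)+w_i$. Choose a unit vector $n$ with $w_i=-\|w_i\|n$.
2. Apply $u=\tilde u$ until time $t_i+t$. Here $t\in[0,H]$ is the least number for which Problem 1 is feasible on $[t_i+t,t_i+t+H]$ with $w=\mu(t+H)n$ and $r=C_0k\sqrt\sigma$.
3. Apply a solution on that window, set $t_{i+1}=t_i+t+H$, and repeat.

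The feasible values of $t$ form a closed set, by weak-* compactness of the inputs. Step 2 uses only preview $H$. We must show that a feasible $t$ always exists.

### 4.1 Feasibility

Place the initial pose of a window at the origin. At scale $\epsilon\le1$, divide time by $\epsilon$ and write $(X,\theta,Y)=(\epsilon q_1,\epsilon q_2,\epsilon^2q_3)$. The undisturbed system becomes
$$\dot q_1=v\cos(\epsilon q_2),\qquad\dot q_2=\omega,\qquad\dot q_3=v\,\frac{\sin(\epsilon q_2)}{\epsilon}.$$
A scaled deviation $\delta$ is a pose error $O(\epsilon\delta)$. Let $F_\epsilon(U)\in\mathbb R^3$ be the endpoint under the input $U=(v,\omega)$ on $[0,\ell]$. For $\epsilon=0$, the planar curve $q=(q_1,q_2)$ satisfies $\dot q=U$, and $q_3=\int q_2\,dq_1$.

Suppose that $\epsilon_j\to0$, $U_j\rightharpoonup U$ and $G_{j,i}\rightharpoonup G_i$ for finitely many $i$. Then
$$F_{\epsilon_j}\Big(U_j+\sum_i m_iG_{j,i}\Big)\to F_0\Big(U+\sum_i m_iG_i\Big)\quad\text{in }C^2_{\rm loc}\text{ as functions of }m.\tag{4}$$
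Indeed, these functions are entire in $m$ and locally uniformly bounded. They converge pointwise because the headings $q_2$ converge uniformly, so Vitali's theorem applies.

Call an input *admissible* if it takes values in $\mathbb U$. For admissible $U$, let $K$ be the convex cone generated by the vectors $DF_0(U)(V-U)$ with $V$ admissible. Call $U$ *extremal* if $K\ne\mathbb R^3$, that is, if $\psi\cdot K\le0$ for some $\psi\ne0$. Differentiation gives
$$\psi\cdot DF_0(U)G=\int_0^\ell A\cdot G,\qquad A=\big(\psi_1+\psi_3q_2,\ \psi_2+\psi_3(q_1(\ell)-q_1)\big).$$
Thus $\psi\cdot K\le0$ means that $A\cdot U=\|A\|_\infty$ almost everywhere. Since $\dot A\cdot U=0$, the norm $\|A\|_\infty$ is then constant. There are two kinds of extremal.

- If $\psi_3=0$, then $U$ stays in one face of $\mathbb U$, and $\|q(\ell)\|_1=\ell$.
- If $\psi_3\ne0$, put $\kappa=\|A\|_\infty/|\psi_3|$. Either $\kappa=0$ and $U=0$, or $q$ runs at unit speed, in a fixed direction, around an axis-parallel square of side $2\kappa$.

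Call $U$ *flexible* if it is not extremal, or if $q$ runs around such a square and passes at least five corners during $(0,\ell)$.

**Lemma 3.** Let $\epsilon_j\to0$, and let $U_j\rightharpoonup U$ be admissible. Let $z_j-F_{\epsilon_j}(U_j)=O(\delta_j)$, where $0<\delta_j\to0$. Assume that either

(a) $(z_j-F_{\epsilon_j}(U_j))/\delta_j$ converges to a nonzero interior point $\zeta$ of $K$, or

(b) $U$ is flexible.

Then, along a subsequence, $z_j$ is the endpoint of an admissible trajectory at scale $\epsilon_j$ that stays within $O(\sqrt{\delta_j})$ of the trajectory of $U_j$.

**Proof.** (a) Choose admissible $V_1,V_2,V_3$ such that the vectors $DF_0(U)(V_i-U)$ form a basis in which $\zeta$ has positive coordinates. By (4), the inverse function theorem applies, uniformly for large $j$, to
$$F_{\epsilon_j}\Big(U_j+\sum_i m_i(V_i-U_j)\Big)=z_j.$$
The solution, divided by $\delta_j$, converges to those coordinates. The input is therefore admissible by convexity, and the deviation is $O(\delta_j)$.

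(b) Suppose first that $K=\mathbb R^3$. We may assume $z_j\ne F_{\epsilon_j}(U_j)$. Replace $\delta_j$ by the norm of this difference and apply (a) along a subsequence.

Otherwise, $U$ equals vertices $b_0,\dots,b_5$ of $\mathbb U$ on consecutive intervals $I_0,\dots,I_5$, with $b_0\perp b_1$ and $b_{i+2}=-b_i$. Let $f_j(m)$ be the endpoint obtained by multiplying $U_j$ by $1+m_i/|I_i|$ on $I_i$. If $m$ is small and $\sum m_i=0$, an admissible input reaches the same endpoint in time $\ell$: keep the values of $U_j$ and stretch $I_i$ uniformly to length $|I_i|+m_i$. Its deviation is $O(\|m\|)$. Take
$$m=s\,(\mp1,1,0,0,\pm1,-1)+c_1(1,0,-1,0,0,0)+c_2(0,1,0,-1,0,0).$$

In the limit $j\to\infty$, the planar endpoint moves by $2c_1b_0+2c_2b_1$, independently of $s$. For $c=0$, the third coordinate is a quadratic polynomial in $s$. Its leading coefficient is $\oint q_2\,dq_1$ over the unit square with sides $\mp b_0,\ b_1,\ \pm b_0,\ -b_1$. This equals $1$ for one choice of sign and $-1$ for the other.

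By (4) and the implicit function theorem, there are functions $c=c_j^\pm(s)$, on a fixed interval around $0$, for which the first two coordinates of $f_j$ equal those of $z_j$. They tend to zero in $C^2$, and $c_j^+(0)=c_j^-(0)=O(\delta_j)$. Let $g_j^\pm(s)$ be the remaining error in the third coordinate. Then $g_j^+(0)=g_j^-(0)=O(\delta_j)$, and the two second derivatives converge uniformly to $2$ and $-2$, in some order.

Choose the function whose second derivative is opposite in sign to its value at $0$. Choose the sign of $s$ so that the linear term is zero or also opposite in sign to that value. The intermediate value theorem gives a zero with $|s|\le\sqrt{2|g_j^\pm(0)|}$. Hence $\|m\|=O(\sqrt{\delta_j})$. ∎

In particular, there is $r_1>0$ such that every point of norm at most $r_1$ is reachable at time 1 whenever $\epsilon\le r_1$. Otherwise Lemma 3 would fail for the non-extremal input equal to $(\frac12,0)$ on $[0,\frac12]$ and $(-\frac12,0)$ on $[\frac12,1]$, whose endpoint is $0$.

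**Lemma 4.** For each $h\in(8,\infty)$ there are $C_0,\epsilon_0>0$ with the following property. Let $k,\sigma\le\epsilon_0$. For every nominal input and every unit vector $n$, there is $t\in[0,H]$ such that Problem 1 is feasible on $[t,t+H]$ with $w=\mu(t+H)n$ and $r=C_0k\sqrt\sigma$.

**Proof.** If not, there are $k_j,\sigma_j\to0$, nominal inputs $\tilde u_j$ and unit vectors for which no $t$ works with $r=jk_j\sqrt{\sigma_j}$. Use the scale $k_j$, and put $U_j(s)=\tilde u_j(k_js)/\lambda_j$. Along a subsequence, $U_j\rightharpoonup U$ on $[0,2h]$.

On the scaled window $[t,t+h]$, the required endpoint is
$$z_j=F_{k_j}(\lambda_jU_j)+\sigma_j(t+h)\,(k_jn_{j,1},\,0,\,n_{j,2}),$$
where $n_j$ is the unit vector in the frame of that window. Thus $z_j-F_{k_j}(U_j)=O(\sigma_j)$. The trajectories of $U_j$ and $\lambda_jU_j$ also differ by $O(\sigma_j)$. The conclusion of Lemma 3 with $\delta_j=\sigma_j$ would therefore contradict our choice of sequences. In particular, $U$ is extremal and not flexible on every such window.

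*Step 1: the limit is a square with $\kappa\le1$.* On $[0,h]$, along a subsequence,
$$(z_j-F_{k_j}(U_j))/\sigma_j\to\zeta=-DF_0(U)U+(0,0,h\bar n),\qquad|\bar n|\le1.$$
Extremality gives $0\notin\operatorname{int}K$, so Lemma 3(a) forces $\zeta\notin\operatorname{int}K$. Choose $\psi\ne0$ with $\psi\cdot K\le0\le\psi\cdot\zeta$. Then
$$h\|A\|_\infty=\psi\cdot DF_0(U)U\le h|\psi_3|.$$
If $\psi_3=0$, then $A=0$ and $\psi=0$. So $U$ is an extremal of the second kind on $[0,h]$, with $\kappa\le1$.

*Step 2: the case $\kappa>0$.* Let $t_1\in(0,2\kappa]$ be the first positive corner time, and put $t=\max\{0,\,t_1-(h-8)/2\}$. The interval $(t,h)$ contains three full sides together with their corners. Since $U$ is extremal on $[t,t+h]$, it follows the same square throughout that window. Moreover,
$$t<t_1<t_1+8\kappa<t+h.$$
The window thus has five interior corners, so $U$ is flexible on it. This is a contradiction.

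*Step 3: the case $\kappa=0$.* We pass to a shorter window. Put $D_j(\ell)=\max_{s\le\ell}\|\int_0^sU_j\|_1$, so that $D_j(h)\to0$. Fix $M\ge13$ with $3/M+h/M^2<r_1$. Let $\ell_j$ be the largest $\ell\in[M\sqrt{\sigma_j},h]$ with $D_j(\ell)\ge\ell/M$, and let $\ell_j=M\sqrt{\sigma_j}$ if there is none. Then $\ell_j\to0$. For large $j$ we have $D_j(\ell_j)\le\ell_j/M$, with equality unless $\ell_j=M\sqrt{\sigma_j}$.

Rescale $[0,\ell_j]$ to unit length, which means using the scale $k_j\ell_j$. Put $\delta_j=\sigma_j/\ell_j^2$, so that $\sigma_j\le\delta_j\le M^{-2}$. The translation required for $t=0$ now has scaled norm at most $h\delta_j$. A scaled deviation $O(\sqrt{\delta_j})$ is a pose error $O(k_j\sqrt{\sigma_j})$, so producing the translation with such a deviation gives the desired contradiction. Pass to a subsequence on which $\delta_j$ converges and the rescaled inputs converge weak-* to some $U'$.

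If $\lim\delta_j>0$, every admissible trajectory has deviation $O(1)=O(\sqrt{\delta_j})$. The target has norm at most $3/M+h/M^2+o(1)<r_1$, so it is reachable.

If $\delta_j\to0$, the planar curve $q'$ of $U'$ satisfies $\max_{[0,1]}\|q'\|_1=1/M$. So $U'$ is neither zero nor an extremal of the first kind. If $q'$ runs around a square, the side is at most $2/M$, and there are at least five interior corners. Hence $U'$ is flexible, and Lemma 3(b) produces the translation. ∎

### 4.2 The optimal radius

**Theorem 2.** For each $h\in(8,\infty]$ there are $c,C,k_0>0$ such that, for $3/4\le\lambda<1$, $k\le k_0$ and $H=hk$,
$$c\,k\sqrt\sigma\le R_\infty\le R_H\le\bar R_H\le C\,k\sqrt\sigma.$$

**Proof.** *Upper bound.* By monotonicity we may take $h$ finite. If $\sigma>\epsilon_0$, Theorem 1 suffices. Otherwise Algorithm 2 is well defined by Lemma 4. Each cycle ends with zero heading error, and a cycle of length $\ell\le2H$ gives
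$$\|w_{i+1}\|\le\big|\|w_i\|-\mu\ell\big|+\mu\ell\le\max\{\|w_i\|,4\mu H\}.$$
Since $w_0=0$, the pose error never exceeds $C_0k\sqrt\sigma+6\mu H=O(k\sqrt\sigma)$.

*Lower bound.* Let $c$ be a small absolute constant and $k\le c$. Suppose that a controller with infinite preview keeps the head error at most $r=ck\sqrt\sigma$. All $O$-constants below are absolute.

Let the nominal robot follow the $\kappa$-zigzag with $\kappa=k/2$, at speed $\lambda$ and starting from a corner. Its period $\Pi$ lies in $[4k,6k]$. Do this for $N$ periods with $d=(0,-\mu)$, and afterwards take $\tilde u=(-\lambda,0)$ and $d=0$. Each side lasts at least $k\ge100r$. Lemma 1(ii) and (iii) therefore give $|\chi|<\pi/4$ on $[0,N\Pi]$ and $|e(N\Pi)|\le5r$.

Define $\Phi=Y-\tilde Y-\tilde Xe$. The quantity $Y-\tilde Y$ is within $r$ of $\sin\tilde\theta-\sin\theta$, so on $[0,N\Pi]$
$$|e|/2-r\le|\Phi|\le2|e|+r.\tag{5}$$
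In particular, $|\Phi(N\Pi)|\le11r$.

We claim that $\Phi$ decreases by at least $\mu k$ over any period during which $|\Phi|\le11r$ at some instant. Note that $\mu\Pi\le6r$. By (5) and Lemma 1(i), both $e$ and $x=X-\tilde X$ are bounded on such a period by some $r'=O(r)$. By (2),
$$\dot\Phi=v\sin\theta-\omega\tilde X-\lambda\kappa-\mu-e\dot{\tilde X}.$$
Taylor's formula gives $v\sin\theta\le v\sin\tilde\theta+e\dot X+e^2/2$. Since $\sigma\kappa=\mu/2$, it follows that
$$\dot\Phi\le-\frac\mu2+r'^2+\Big[e\dot x-|v|\big(\kappa-|\sin\tilde\theta|\big)-|\omega|\big(\kappa-|\tilde X|\big)\Big].$$
Both subtracted terms are nonnegative. The integral of the bracket over each side is at most $O(r'^2)$:

- On a turn, $e\dot x\le r'|v|$, and $\kappa-|\sin\tilde\theta|\ge r'$ except for a time $O(r')$.
- On a straight side, $\int e\dot x=[ex]-\int x\omega\le2r'^2+r'\int|\omega|$, and $\kappa-|\tilde X|\ge r'$ except for a time $O(r')$.

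The change of $\Phi$ over the period is thus at most $-2\mu k+O(r^2)$. As $r^2=c^2\mu k$, the claim holds for small $c$.

Since $\Phi(0)=0$, the values $\Phi(i\Pi)$ fall below $-11r$ within $11r/(\mu k)+1$ periods. They stay below, because the claim applies to any period in which $\Phi$ returns to $-11r$. For larger $N$ this contradicts $|\Phi(N\Pi)|\le11r$. ∎

## 5. Critical preview time

Step 2 of Lemma 4 needs $h>8$ in order to see a complete square of side 2. We now show that no other controller can lower this constant. The nominal input in the proof replays the real robot's own motion, slightly contracted, just beyond the preview horizon.

**Theorem 3.** For each $h\in[0,8)$ there are $c,C,k_0>0$ such that, for $3/4\le\lambda<1$, $k\le\min\{k_0,\sigma\}$ and $H=hk$,
$$c\,k\le R_H\le\bar R_H\le C\,k.$$
If $h<2$, the condition $k\le\sigma$ can be dropped.

**Proof.** Theorem 1 gives the upper bound. By Lemma 1(iv), it suffices to prove the lower bound for $\bar R_H$.

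Applying a controller with preview $H$ to the nominal input delayed by $H$ shows that $\bar R_0\le\bar R_H+H$. Hence $\bar R_H\ge(2-h)k$, which settles $h<2$.

For general $h<8$, fix $\ell\in(\max\{h,4\},8)$ and $\varepsilon>0$ with $(1+\varepsilon)\ell<8$. Let $\beta>0$ be small in terms of $\ell$ and $\varepsilon$. If $\sigma\ge\beta$, the lower bound on $R_\infty$ in Theorem 2 suffices. So let $k\le\sigma\le\beta$, and suppose that a controller keeps the pose error at most $r=\beta k$. Put $L=\ell k$ and $\gamma=(1+\varepsilon)\sigma$. All $O$-constants below are absolute.

*Step 1: the nominal input and the disturbance.* Let the robot rest, undisturbed, at negative times. Define
$$q(t)=\int_0^tu,\qquad\bar u(t)=\frac{q(t)-q(t-L)}{L},\qquad b(t)=q(t)-\frac1L\int_{t-L}^tq.$$
Then $\dot b=u-\bar u$, $b(0)=0$ and $\|b\|_1\le L/2$.

Let $(x,y)$ be the components of $\tilde p(t+L)-p(t)$ along $\tau(\theta(t))$ and $\nu(\theta(t))$, and let $\phi=\tilde\theta(t+L)-\theta(t)$. Writing $\tilde u(t+L)=(v^+,\omega^+)$, we have
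$$\begin{aligned}\dot x&=v^+\cos\phi-v+\omega y-d\cdot\tau(\theta),\\ \dot y&=v^+\sin\phi-\omega x-d\cdot\nu(\theta),\\ \dot\phi&=\omega^+-\omega.\end{aligned}\tag{6}$$
Take $\tilde u=0$ on $[0,L]$ and $d(t)=-\mu\,\nu(\tilde\theta(t))$. For $t\ge0$, let $\tilde u(t+L)$ be the Euclidean projection onto $\lambda\mathbb U$ of
$$\Big(\frac{v-\gamma\dot b_1-\omega y+d\cdot\tau(\theta)}{\cos(\gamma b_2)},\ \ \omega-\gamma\dot b_2\Big).\tag{7}$$

These signals are well defined. If $\tilde u$ is known on $[0,s+L]$, then $u$ is determined on $[0,s+L-H]$. The rule above is then a Lipschitz differential equation for the nominal pose, and it extends $\tilde u$ by a further time $L-H>0$.

The signals are admissible, so the pose error is at most $r$. Consequently,
$$|y|\le r+L(r+L)=O(\beta k)\quad\text{for all }t\ge0.\tag{8}$$

*Step 2: the projection is never active.* Suppose that it is inactive on $[0,iL]$, where $i\ge0$. By (6), $(x,\phi)=-\gamma b$ there. For $0\le t\le iL$, the poses $\xi(t+L)$ and $\xi(t)$ therefore differ by at most $r+|x|+|y|+|\phi|=O(\beta k)$. For $-L\le t<0$ they differ by at most $r$, because the nominal robot rests on $[0,L]$. Moreover,
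$$\begin{aligned}L\bar u_1(t+L)&=(p(t+L)-p(t))\cdot\tau(\theta(t))+O(L^3+\mu L),\\ L\bar u_2(t+L)&=\theta(t+L)-\theta(t).\end{aligned}$$
Thus $\bar u=O(\beta)$ on $[0,(i+1)L]$.

Now $u-\gamma\dot b=(1-\gamma)u+\gamma\bar u$. Also $\mu\le\beta\sigma$, and $y=O(\beta\sigma)$ by (8) and $k\le\sigma$. On $[0,(i+1)L]$, the 1-norm of (7) is therefore at most
$$1-(1+\varepsilon)\sigma+O(\beta\sigma)\le\lambda.$$
By induction, the projection is inactive, $(x,\phi)=-\gamma b$ and $\bar u=O(\beta)$ at all times.

*Step 3: the lateral offset grows.* Since $v^+-v=O(\sigma)$ and $\gamma L=O(\mu)$, equation (6) gives
$$\dot y=\mu+\gamma(b_1\omega-b_2v)+O(\beta\mu).$$
On $[t,t+L]$, the function $q-b$ is constant up to $O(\beta L)$, and the two ends of the curve $q$ are $O(\beta L)$ apart. Close this curve with a segment. Up to $O(\beta L^2)$, the integral of $b_1\omega-b_2v$ is twice the signed area of the closed curve.

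A closed curve whose coordinates have total variations $V_1$ and $V_2$ has signed area at most $V_1V_2/4\le(V_1+V_2)^2/16$ in absolute value. Indeed, its second coordinate stays within $V_2/4$ of a constant. Here $V_1+V_2\le(1+O(\beta))L$, so
$$y(t+L)-y(t)\ge\mu L-\frac{\gamma L^2}{8}-O(\beta\mu L)=\mu L\Big(1-\frac{(1+\varepsilon)\ell}{8}-O(\beta)\Big).$$
For small $\beta$, the right side is bounded below by a positive number independent of $t$. This contradicts (8). ∎

The two costs of robustness can now be compared on one scale.

**Corollary 1.** As $\mu\to0$, the quantity $\inf_{0\le\lambda<1}\max\{1-\lambda,R_H\}$ has order $\mu^{1/2}$ for $H=0$, and order $\mu^{2/3}$ for every fixed $H\in(0,\infty]$.

**Proof.** Apply Theorem 3 with $\sigma=\mu^{1/2}$ and $h=0$. Apply Theorem 2 with $\sigma=\mu^{2/3}$ and $h=9$, noting that $9k\le H$ for small $\mu$. In each case $R_H$ has order $\sigma$. A larger $\sigma$ increases the first entry of the maximum, and a smaller $\sigma$ cannot decrease the second. ∎

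**Remark 1.** The robot in [1] has $a=0.13$ m/s, $\rho=26.7$ mm and $\eta=0.004$ m/s, so that $\lambda_{tube}\approx0.664$. Theorem 1 allows every $\lambda<0.969$. For $\lambda=0.8$, it places the best pose radius without preview between 8.2 mm and 33.2 mm. The time $H^*$ is then about 0.25 s, well within the 2 s horizon of [1]. This last figure is only indicative, since Lemma 4 is proved by compactness and gives no numerical values for $k_0$ or $C_0$.

**Remark 2.** The lower bounds in Theorems 1(i), 2 and 3 use nominal inputs that may switch on the time scale $k\rho/a$ or faster. A planner restricted to slower inputs may admit a thinner tube. The exact order is not determined here for $h=8$, or for $2\le h<8$ with $k>1-\lambda$. The boundary case $k=1$ of Theorem 1 is also not treated.

## 6. Conclusion

The tightening factor of a differential-drive robot can be raised from $\lambda_{tube}$ to any value below $1-\eta/a$, with a tube that still shrinks to zero with $\eta$. For $\lambda\ge3/4$ and small $k$, the smallest radius has order $\rho\eta/(a(1-\lambda))$ without preview and $\rho\eta/(a\sqrt{1-\lambda})$ with full preview. When also $\eta\le a(1-\lambda)^2$, the change between these orders occurs at the preview time $8\rho\eta/(a^2(1-\lambda))$. Computing the nominal trajectory in advance thus improves the attainable tube. Even with full preview, however, a guarantee for all nominal inputs cannot make both the tightening and the radius proportional to the disturbance.
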